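\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\diag{\textup{diag}}
\def\sign{\textup{sign}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{Limits of $k$-Means Feature Clustering in Sparse Fisher's LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-penalized Fisher's discriminant is often unable to select few features, whatever the tuning parameter. As a remedy, Gaynanova, Booth and Wells group the $p$ features into $k$ clusters by their mean differences and penalize the cluster averages. We determine how much this can achieve for two balanced Gaussian groups when $k\to\infty$ and $k\log p=o(p)$. If the signal is weak and the true and estimated covariance matrices are well conditioned, then after approximate $k$-means every non-zero solution uses a fixed proportion of both the clusters and the features. For independent features, an asymptotically diagonal covariance estimate and asymptotically optimal $k$-means, we find the limits exactly. On pure noise, clustering raises the smallest attainable proportion of features from about $35\%$ to about $63\%$. In the same setting, with exact $k$-means and $r\le p^{1-\epsilon}$ equally strong features, we obtain matching lower and upper bounds on the sample size needed for classification. The threshold has three regimes, $p/\sqrt k$, $p^{5/6}r^{1/6}$ and $p\sqrt{r/k}$. It is always of larger order than $\sqrt{pr}$, above which the method succeeds without clustering.
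\end{abstract}

\section{Introduction}\label{sec:intro}

When the number of features $p$ is large, a linear classifier that uses all of them can accumulate enough noise to be no better than guessing \citep{FF}. \citet{WT} therefore add an $\ell_1$ penalty to Fisher's linear discriminant analysis (FLDA). The resulting problem is nonconvex, and \citet{GBW13} found that this has a cost. As the tuning parameter grows, the number of selected features can fall from several hundred directly to zero. They bound the size of this drop for two groups and a diagonal covariance estimate, and trace it to the presence of many test statistics of similar magnitude.

The same paper suggests a remedy. Features with similar statistics are clustered, each cluster is replaced by its average, and penalized FLDA is applied to these meta-features. In its application to methylation data, the clusters come from $k$-means on the differences of sample means. The rationale is that meta-features should differ from each other more than the original features do, so that the penalty can tell them apart.

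A heuristic calculation points the other way. Suppose that the standardized mean differences are independent standard normal variables, with density $\phi$. For large $k$, a $k$-means cluster centered at $x$ has a number of members $m$ proportional to $\phi(x)^{2/3}$. Averaging preserves the mean difference and divides the standard deviation by $\sqrt m$. The statistic of the meta-feature is thus
\begin{equation}\label{eq:heur}
\sqrt m\,x\ \propto\ x\,e^{-x^2/6}.
\end{equation}
Its magnitude peaks at $|x|=\sqrt3$. Many meta-features lie near the peak, and the clusters that hold the most significant features rank among the lowest.

We know of no previous analysis of this procedure. The closest work is \citet{GBW17}, which extends the bound on the number of selected features to general penalized eigenvalue problems. That bound depends on the tuning parameter and on the observed matrices, and it does not address clustering or misclassification. \citet{PHT} and \citet{BRGZ} show that averaging can help the lasso, but their criterion is convex and their clusters are formed from correlations between predictors. The cluster sizes behind \eqref{eq:heur} are classical in quantization theory \citep{PD,GL}, and \citet{Wong} derived them for sample $k$-means on a bounded interval. We need a version for nearly optimal partitions with $k$ almost as large as $p$. We also need to control atypical clusters, since a single one can change the solution of a nonconvex problem.

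The purpose of this work is to find the limits of the remedy in a Gaussian model. Under a weak signal and bounded eigenvalues, we prove a lower bound of order $k$ on the number of selected clusters and of order $p$ on the number of selected features. It is uniform in the tuning parameter, allows a nondiagonal covariance estimate, and covers the algorithm of \citet{GBW13} as well as the global solution. For independent features we identify the sparsest solution, and for equally strong relevant features we find the sample size at which classification becomes possible. In both respects $k$-means clustering makes the method worse.

Section~\ref{sec:method} describes the procedure and the assumptions. Section~\ref{sec:sparsity} treats sparsity, and Section~\ref{sec:class} treats misclassification. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendices.

\section{Penalized FLDA with meta-features}\label{sec:method}

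\subsection{Clustering of features}

We observe $n/2$ independent vectors from each of $N(\mu_1,\varSigma)$ and $N(\mu_2,\varSigma)$ in $\R^p$. The difference $\delta=\mu_2-\mu_1$ has $r$ non-zero entries, and the corresponding features are called relevant. With $\bar X_g$ the sample mean of group $g$, let
$$
z=\tfrac{\sqrt n}{2}(\bar X_2-\bar X_1)=\theta+\xi,\qquad \theta=\tfrac{\sqrt n}{2}\delta,\qquad \xi\sim N(0,\varSigma).
$$
Using $z$, the features are partitioned into nonempty clusters $C_1,\dots,C_k$. Cluster $i$ has size $m_i$ and center $x_i=m_i^{-1}\sum_{j\in C_i}z_j$. The $k$-means criterion is
$$
D=\sum_{i=1}^k\sum_{j\in C_i}(z_j-x_i)^2,
$$
and $D_k$ denotes its minimum. A partition is \emph{$\alpha$-optimal} if $D\le\alpha D_k$.

Penalized FLDA weights each coefficient by the standard deviation of its feature, so the scale of the meta-features is immaterial. We take them to be $A^TX$, where $A\in\R^{p\times k}$ has the orthonormal columns $1_{C_i}/\sqrt{m_i}$. Their between-group covariance matrix is $uu^T/n$, where
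$$
u=A^Tz,\qquad u_i=\sqrt{m_i}\,x_i,\qquad \|u\|_2^2=\|z\|_2^2-D.
$$

\subsection{Penalization of meta-features}

Let $s_i$ be the within-group sample standard deviation of meta-feature $i$. Let $\tilde W$ be a positive definite estimate of the within-group covariance matrix of the meta-features, computed from their within-group residuals. Write $\|v\|_s=\sum_is_i|v_i|$ and $\|v\|_W^2=v^T\tilde Wv$. After rescaling $\lambda$, the problem of \citet{GBW13} is
\begin{equation}\label{eq:prob}
\max_{v\in\R^k}\ f_\lambda(v)=(u^Tv)^2-\lambda\|v\|_s\quad\mbox{subject to}\quad\|v\|_W\le1.
\end{equation}
A \emph{solution} is a global maximizer. A vector $v$ \emph{selects} the clusters with $v_i\ne0$ and the features in them. We write $T(v)$ for the set of these features.

Algorithm~1 of \citet{GBW13} starts from the unpenalized vector $v^{(0)}=\tilde W^{-1}u/\|\tilde W^{-1}u\|_W$. It repeatedly replaces $v$ by a maximizer, either zero or of unit norm, of
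$$
g_v(w)=2(u^Tv)u^Tw-(u^Tv)^2-\lambda\|w\|_s\quad\mbox{over}\quad\|w\|_W\le1 .
$$
We call $v$ \emph{admissible} for $\lambda$ if $\|v\|_W=1$, $v$ maximizes $g_v$ over this set, and $f_\lambda(v)\ge f_\lambda(v^{(0)})$. Non-zero solutions and non-zero limit points of the algorithm are admissible (Appendix~A.1).

\subsection{Assumptions}

Throughout, $p\to\infty$ and $r=o(p)$. Except in statements about the method without clustering, where $A=I$ and $k=p$, we assume that
$$
k\to\infty,\qquad k\log p=o(p).
$$
Each result uses some of the following conditions.
\begin{description}
\item[(C1)] For a fixed $\kappa$, the eigenvalues of $\varSigma$ lie in $[1/\kappa,\kappa]$. With probability tending to one, so do the eigenvalues of $\tilde W$ and all $s_i^2$.
\item[(C2)] $\varSigma=I$, and $\|\tilde W-I\|_{\rm op}+\max_i|s_i-1|\to0$ in probability.
\item[(C3)] The signal is weak, in the sense that $r\|\theta\|_\infty^2=o(p/\sqrt k)$.
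\end{description}
Condition (C2) implies (C1). Condition (C3) still allows individual statistics to grow as a power of $p$.

\textit{Remark:} Up to a scalar, \citet{GBW13} use
$$
\tilde W=\tfrac12\sum_{g=1}^2\{\tau_g\diag(S_g)+(1-\tau_g)S_g\},\qquad\tau_g\in[0,1],
$$
where $S_g$ is the sample covariance matrix of the meta-features in group $g$. The residuals are independent of $z$. Hence $S_g-A^T\varSigma A$ has operator norm $O_P(\sqrt{k/n}+k/n)$, and its diagonal is uniformly $o_P(1)$ if $\log k=o(n)$. The requirements on $\tilde W$ and $s_i$ therefore follow from those on $\varSigma$, after enlarging $\kappa$, whenever $\log k=o(n)$ and $(1-\tau_g)k/n\to0$ in probability. This includes the diagonal estimate, and it includes every choice of $\tau_g$ when $k=o(n)$.

\section{Effect of clustering on the sparsity level}\label{sec:sparsity}

\subsection{Lower bound for all values of the tuning parameter}

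Our first result shows that the drop to zero survives clustering, with the largest possible order.

\begin{proposition}\label{p:floor}
Assume (C1) and (C3), and let the partition be $\alpha$-optimal for a fixed $\alpha$. There is $c=c(\kappa,\alpha)>0$ such that the following holds with probability tending to one. For every $\lambda\ge0$, every admissible vector selects at least $ck$ clusters and at least $cp$ features.
\end{proposition}

The reason is that a cluster of $m$ features typically contributes at least a multiple of $m^3/p^2$ to $D$. A good $k$-means partition thus has no very large clusters, and no small group of meta-features can dominate the others.

\subsection{The sparsest solution}

For independent features, \eqref{eq:heur} leads to an exact answer. Let $H=|X|e^{-X^2/6}$ with $X\sim N(0,3)$. We show below that
\begin{equation}\label{eq:root}
\E\,(H-t)_+(H-2t)=0
\end{equation}
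has exactly one root $t$ between $0$ and $\sup H$. Let $a<\sqrt3<b$ be the two positive solutions of $xe^{-x^2/6}=t$. With $\Phi$ the standard normal distribution function, \eqref{eq:root} reads
$$
\tfrac{2}{\sqrt3}\big[\Phi(x)-x\phi(x)\big]_a^b-3t\sqrt{\tfrac{3}{2\pi}}\big(e^{-a^2/3}-e^{-b^2/3}\big)+4t^2\big[\Phi(x/\sqrt3)\big]_a^b=0 .
$$
Numerically, $t\approx0.466$, $a\approx0.485$ and $b\approx3.47$. Let $\lambda_0$ be the largest $\lambda$ for which \eqref{eq:prob} has a non-zero solution.

\begin{proposition}\label{p:exact}
Assume (C2) and (C3), and let the partition be $(1+o(1))$-optimal. Put $J=\{j:a<|z_j|<b\}$. Then $|J\setminus T(v)|=o_P(p)$ uniformly over $\lambda\ge0$ and non-zero solutions $v$. At $\lambda=\lambda_0$ we also have $|T(v)\setminus J|=o_P(p)$. The smallest proportions of features and of clusters selected by a non-zero solution converge in probability to
$$
2\{\Phi(b)-\Phi(a)\}\approx0.63\qquad\mbox{and}\qquad2\{\Phi(b/\sqrt3)-\Phi(a/\sqrt3)\}\approx0.73 .
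$$
Without clustering, under (C2) and $\theta=0$, the smallest proportion of features converges in probability to $2\{1-\Phi(t_0)\}\approx0.35$. Here $t_0\approx0.925$ solves $(1+2t^2)\{1-\Phi(t)\}=2t\phi(t)$.
\end{proposition}

\textit{Remark:} The limits do not depend on how fast $k$ grows. Proposition~2 of \citet{GBW13} shows that diagonal penalized FLDA selects the features with the largest statistics. Clustering destroys this property. Up to $o_P(p)$ exceptions, the solution at $\lambda_0$ keeps the features with $1<|z_j|<3$ and discards those with $|z_j|>4$.

\subsection{Other partitions}

One could replace $k$-means by a rule designed for sparsity. If the cluster centers are to retain a fixed share of the variation in $z$, then the best possible reduction in the number of features is of order $\sqrt k\log k$.

\begin{proposition}\label{p:any}
Assume (C1) and (C3), and let the partition satisfy $D\le(1-\eta)\|z\|_2^2$ for a fixed $\eta>0$. With probability tending to one, for every $\lambda\ge0$ and every admissible $v$,
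$$
|T(v)|\ge c(\kappa,\eta)\,\frac{p}{\sqrt k\log k}.
$$
Conversely, let $\theta=0$, $\varSigma=I$, $\tilde W=\diag(s_i^2)$ and $\log k=o(n)$. There is a partition with $D=o_P(p)$ for which, with probability tending to one, a solution at $\lambda_0$ selects a single cluster of size $O\{p/(\sqrt k\log k)\}$.
\end{proposition}

\section{Effect of clustering on misclassification}\label{sec:class}

A restriction on sparsity need not harm prediction, so we now turn to the error rate. Let $\bar X$ be the overall sample mean. The rule based on $v$ assigns $x$ to the second group when $(u^Tv)(Av)^T(x-\bar X)>0$. We write $R(v)$ for its misclassification probability given the training data, with equal priors, and set $R(0)=1/2$. Ties between solutions are broken without reference to $\bar X$.

We consider a signal that seems ideal for averaging. For fixed $\Delta,\epsilon>0$,
\begin{equation}\label{eq:model}
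\delta\mbox{ has $r$ non-zero entries, all equal to }\Delta/\sqrt r,\qquad 1\le r\le p^{1-\epsilon}.
\end{equation}
When $\varSigma=I$, the Bayes rule uses the average of the relevant features and has error $\Phi(-\Delta/2)$. For $\beta\in\{1/3,1/2\}$ define
$$
h_\beta=\min\big[r,\max\{1,k(r/p)^\beta\}\big],\qquad n_\beta=p\sqrt{h_\beta/k}.
$$
In particular,
$$
n_{1/3}=\begin{cases}
p/\sqrt k&\mbox{if }k\le(p/r)^{1/3},\\
p^{5/6}r^{1/6}&\mbox{if }(p/r)^{1/3}\le k\le p^{1/3}r^{2/3},\\
p\sqrt{r/k}&\mbox{if }k\ge p^{1/3}r^{2/3}.
\end{cases}
$$

\begin{proposition}\label{p:class}
Assume (C2) and \eqref{eq:model}.
\begin{enumerate}
\item[(a)] Let the partition minimize $D$, and let $n=o(n_{1/3})$. Then $R(v)\to1/2$ in probability, uniformly over $\lambda\ge0$ and admissible $v$. For some $c>0$, all these vectors select at least $cp$ features with probability tending to one.
\item[(b)] Let the partition minimize $D$, and let $n/n_{1/3}\to\infty$. Then for a deterministic choice of $\lambda$, the solution satisfies $R(v)\to\Phi(-\Delta/2)$ in probability.
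\item[(c)] For a $(1+o(1))$-optimal partition, the conclusions of (a) hold if $n=o(n_{1/2})$.
\end{enumerate}
\end{proposition}

The middle regime arises because $k$-means gives a rare group of features more than its proportional share of clusters. The relevant features receive on the order of $h_{1/3}$ clusters. A signal of squared length $n$ spread over $h$ meta-features withstands a penalty up to $\lambda\asymp n/\sqrt h$, and the noise withstands one up to $\lambda\asymp p/\sqrt k$. In the middle regime, adding clusters lowers both levels at the same rate.

\begin{corollary}\label{c:worse}
Assume $\varSigma=I$ and \eqref{eq:model}, and use the diagonal covariance estimate. Without clustering, penalized FLDA attains the Bayes error in the limit for a suitable $\lambda$ whenever $n/\sqrt{pr}\to\infty$. Moreover $n_{1/3}/\sqrt{pr}\to\infty$. For $\sqrt{pr}\ll n\ll n_{1/3}$, exact $k$-means clustering therefore turns an asymptotically optimal classifier into one whose error tends to $1/2$ for every choice of $\lambda$.
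\end{corollary}

\section{Discussion}\label{sec:disc}

Averaging features with similar sample mean differences strengthens noise in the same way that it strengthens signal. In the model studied here, this is enough to defeat the purpose of clustering. Since the lower bounds are uniform in $\lambda$, cross-validation of $\lambda$ cannot avoid them. Nor is the failure due to a lack of information: under \eqref{eq:model}, thresholding $z$ finds all the relevant features once $n\gg r\log p$.

The results do not contradict the methylation analysis of \citet{GBW13}, where the signal may be strong and the covariance matrix may have large eigenvalues. We have not treated such matrices, or clustering on studentized rather than raw mean differences. Proposition~\ref{p:any} also excludes a partition that pools all small statistics in one cluster, where their signs cancel. Such a partition amounts to screening the features before the penalty is applied.

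\appendix
\section*{Appendix A: Optimization Details}

Below, $c$ and $C$ are positive constants that may change from line to line, and $S(x,\tau)=\sign(x)(|x|-\tau)_+$. This appendix is deterministic and assumes $u\neq0$.

\subsection*{A.1. Solutions and admissible vectors}

On a ray with $u^Tv\neq0$, $f_\lambda$ is strictly convex. A non-zero $v$ with $u^Tv=0$ is never optimal. Hence non-zero solutions have $\|v\|_W=1$, and
\begin{equation}\label{eq:l0}
\lambda_0=\max_{\|v\|_W=1}\ (u^Tv)^2/\|v\|_s .
\end{equation}
The non-zero solutions at $\lambda_0$ are the maximizers $v_0$ in \eqref{eq:l0}. If $v$ is a solution at $\lambda<\lambda_0$, adding $f_\lambda(v)\ge f_\lambda(v_0)$ and $f_{\lambda_0}(v_0)\ge f_{\lambda_0}(v)$ gives
\begin{equation}\label{eq:mono}
\|v\|_s\ge\|v_0\|_s .
\end{equation}

We have $f_\lambda(w)=g_v(w)+(u^Tw-u^Tv)^2$. It follows that a non-zero solution $v$ maximizes $g_v$, and so is admissible. It also follows that a step of the algorithm from $v$ to $w$ increases $f_\lambda$ by at least $(u^Tw-u^Tv)^2$. These increments tend to zero, so by continuity every non-zero limit point is admissible.

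For admissible $v$, put $\rho=u^Tv$. By the KKT conditions for maximizing $g_v$, there are $\nu\ge0$ and a subgradient $\gamma$ of $\|\cdot\|_s$ at $v$ such that
\begin{equation}\label{eq:kkt}
2\rho u-\lambda\gamma=2\nu\tilde Wv,\qquad 2\nu=2\rho^2-\lambda\|v\|_s .
\end{equation}
The second equation is the inner product of the first with $v$.

\subsection*{A.2. A moment condition that rules out sparse vectors}

H\"older's inequality and interpolation of norms give
\begin{equation}\label{eq:holder}
|w^Tv|\le\|w\|_4\|v\|_1^{1/2}\|v\|_2^{1/2},\qquad |w^Tv|\le\|w\|_5\|v\|_1^{3/5}\|v\|_2^{2/5}.
\end{equation}

\begin{lemma}\label{l:det}
Let the eigenvalues of $\tilde W$ and the $s_i^2$ lie in $[1/\kappa,\kappa]$, and let $\|u\|_2^2\ge c_0p$. Let $v$ be admissible for some $\lambda\ge0$.
\begin{enumerate}
\item[(i)] $\rho^2\ge cp\|v\|_1/\sqrt k$.
\item[(ii)] Suppose also that $u=u^0+u^1$ with $\|u^0\|_5\le C_0\sqrt p\,k^{-3/10}$ and $\|u^1\|_4^2=o(p/\sqrt k)$. Then, for large $p$, $\rho^2\ge cp$ and $v$ has at least $ck$ non-zero entries.
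\end{enumerate}
The constants depend only on $\kappa$, $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
Every feasible $w$ has $\|w\|_1\le\sqrt{\kappa k}$ and $\|w\|_s\le\kappa\sqrt k$. If $\lambda\le c_0p/(2\kappa^2\sqrt k)$, then
$$
\rho^2\ge f_\lambda(v)\ge f_\lambda(v^{(0)})\ge u^T\tilde W^{-1}u-\lambda\kappa\sqrt k\ge c_0p/(2\kappa),
$$
which implies (i). For larger $\lambda$, (i) follows from $\rho^2\ge\lambda\|v\|_s/2$, a consequence of \eqref{eq:kkt}.

For (ii), put $\ell=\|v\|_1/\sqrt k$. By (i) and \eqref{eq:holder},
$$
c\,\ell^{1/2}\le|\rho|/\sqrt p\le C\ell^{3/5}+o(1)\,\ell^{1/2}.
$$
Thus $\ell\ge c$, and (i) gives $\rho^2\ge cp$. The number of non-zero entries is at least $\|v\|_1^2/\|v\|_2^2\ge ck$.
\end{proof}

\subsection*{A.3. The limiting threshold}

\begin{lemma}\label{l:limit}
In addition to the hypotheses of Lemma~\ref{l:det}(ii), let $\|\tilde W-I\|_{\rm op}+\max_i|s_i-1|\to0$. Suppose that the empirical law of $y_i=u_i\sqrt{k/p}$ converges, together with its second moment, to the law of a variable $U$. Suppose that $|U|$ has a positive continuous density and a nondecreasing hazard rate on its range $(0,\omega)$, where $\omega\le\infty$. The following hold uniformly in $\lambda$.
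\begin{enumerate}
\item[(i)] Every admissible $v$ satisfies $|v_i|\le C(|u_i|+|e_i|)/\sqrt p$ for all $i$, for some $e$ with $\|e\|_2=o(\sqrt p)$.
\item[(ii)] The function $\psi(t)=\E(|U|-t)_+(|U|-2t)$ has a unique zero $t_*$ in $(0,\omega)$. The support of every non-zero solution contains all but $o(k)$ elements of $\{i:|y_i|>t_*\}$. At $\lambda_0$ the two sets differ in $o(k)$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_0(t)=P(|U|>t)$ and $G_l(t)=\E(|U|-t)_+^l$ for $l=1,2$. Take any sequence of admissible vectors, with signs chosen so that $\rho>0$. Put
$$
q=\nu v/\rho,\qquad\tau=\lambda/(2\rho),\qquad e=(\tilde W-I)q.
$$
By \eqref{eq:kkt}, $\|q\|_W\le\rho=O(\sqrt p)$, so $\|e\|_2=o(\sqrt p)$. Also $u-e=q+\tau\gamma$. Hence
\begin{equation}\label{eq:soft}
q_i=S(u_i-e_i,\tau s_i),
\end{equation}
and $|u_i-e_i|$ is at least $\tau s_i$ on the support of $v$ and at most $\tau s_i$ off it.

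Pass to a subsequence along which $\tau\sqrt{k/p}\to t\in[0,\infty]$. All but $o(k)$ of the $e_i$ are $o(\sqrt{p/k})$, and $|U|$ has no atoms. Therefore the support of $v$ differs from $\{i:|y_i|>t\}$ in $o(k)$ elements. Lemma~\ref{l:det} gives $G_0(t)\ge c$, so $t\le t_1$ for a fixed $t_1<\omega$. By \eqref{eq:soft},
\begin{equation}\label{eq:close}
\|q-S(u,t\sqrt{p/k})\|_2=o(\sqrt p),\qquad\|q\|_2^2/p\to G_2(t)\ge G_2(t_1)>0 .
\end{equation}
Since $v=q/\|q\|_W$, \eqref{eq:soft} now gives (i).

For (ii), note that $G_1'=-G_0$, $G_2'=-2G_1$ and $\psi=G_2-tG_1$. A nondecreasing hazard rate makes the mean excess $G_1/G_0$ nonincreasing, so
$$
G_2(t)=2\int_t^\omega\frac{G_1}{G_0}\,G_0\le\frac{2G_1(t)^2}{G_0(t)}.
$$
Thus $\psi\le G_1(2G_1/G_0-t)$, which is negative near $\omega$, whereas $\psi(0)>0$. At any zero of $\psi$,
$$
\psi'=tG_0-3G_1=G_0G_2/G_1-3G_1<0 .
$$
The zero $t_*$ is therefore unique.

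By \eqref{eq:close}, along the subsequence,
$$
\frac{\|v\|_s}{\sqrt k}\to L(t)=\frac{G_1}{\sqrt{G_2}},\qquad
\frac{\sqrt k}{p}\,\frac{\rho^2}{\|v\|_s}\to Q(t)=\frac{(G_2+tG_1)^2}{G_1\sqrt{G_2}} .
$$
Differentiation gives
$$
(\log L)'=-\frac{G_0G_2-G_1^2}{G_1G_2},\qquad(\log Q)'=\frac{(G_0G_2-G_1^2)\,\psi}{G_1G_2(G_2+tG_1)} .
$$
By the Cauchy--Schwarz inequality, $G_0G_2>G_1^2$. So $L$ is strictly decreasing, and $t_*$ is the unique maximizer of $Q$. For a solution at $\lambda_0$, comparison in \eqref{eq:l0} with the normalization of $S(u,t_*\sqrt{p/k})$ gives $Q(t)\ge Q(t_*)$, so $t=t_*$. For a solution at $\lambda<\lambda_0$, \eqref{eq:mono} then gives $L(t)\ge L(t_*)$, so $t\le t_*$. Since the sequence was arbitrary, (ii) follows.
\end{proof}

\section*{Appendix B: Proofs of Propositions~\ref{p:floor}--\ref{p:class}}

Put $u^0=A^T\xi$ and $u^1=A^T\theta$. Inequalities between random quantities hold with probability tending to one unless stated otherwise. To apply a deterministic limit argument, we pass to subsequences along which its hypotheses hold almost surely. Under (C1), Gaussian concentration gives
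\begin{equation}\label{eq:mom}
\|\xi\|_2^2\ge cp,\qquad\sum_j\xi_j^4\le Cp,\qquad\sum_j\xi_j^{20}\le Cp .
\end{equation}
For $M$ real numbers, $D_l$ denotes the optimal $l$-means cost, with $D_l=0$ for $l\ge M$. We use two published facts.
\begin{description}
\item[(F1)] Let $Z\sim N(0,1)$ and $\zeta=\int\phi^{1/3}$. Then $l^2\min_{|\mathcal Q|\le l}\E\,{\rm dist}(Z,\mathcal Q)^2\to\zeta^3/12$ as $l\to\infty$ \citep[Theorem~6.2]{GL}.
\item[(F2)] For any finite set of real numbers, $D_l-D_{l+1}$ is nonincreasing in $l$. This follows from the Monge property of the within-interval sum of squares \citep{AST,Gron}.
\end{description}
The second part of the next lemma is a standard companding bound, in the spirit of Pierce's lemma \citep[Section~6]{GL}.

\begin{lemma}\label{l:size}
Let $z_1,\dots,z_M$ be jointly Gaussian, with any mean and with covariance matrix at least $I/\kappa$.
\begin{enumerate}
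\item[(i)] There is a random variable $K\geq0$ with $\E K\le CM$ such that, surely, every family of disjoint clusters with sizes $m_i$ and cost $D$ satisfies $\sum_im_i^3\le CM^2D+K$.
\item[(ii)] Surely, for all $l\ge1$, $x\in\R$ and $\sigma>0$, we have $D_l\le\pi^2l^{-2}\sum_j\{\sigma+(z_j-x)^2/\sigma\}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $z$ as a Gaussian vector plus independent $N(0,I/\kappa)$ noise, and condition on the former. The $z_j$ are then independent, with densities at most $\sqrt\kappa$. Let $\varepsilon=1/(24\sqrt\kappa)$. Let $K_j$ be the largest $m$ such that at least $m$ points, counting $z_j$, lie within $\varepsilon m/M$ of $z_j$. For $m\ge2$,
$$
P(K_j=m)\le\binom{M-1}{m-1}\Big(\frac{2\sqrt\kappa\,\varepsilon m}{M}\Big)^{m-1}\le2^{-(m-1)} .
$$
So $K=8\sum_jK_j^2$ has $\E K\le CM$.

Consider a cluster of size $m$ whose cost is at most $\varepsilon^2m^3/(32M^2)$. By Chebyshev's inequality, some $m'\ge m/2$ of its points lie within $\varepsilon m/(4M)$ of its center. They are within $\varepsilon m'/M$ of each other, so each has $K_j\ge m/2$. Thus $m^3\le8\sum K_j^2$, where the sum is over the cluster. For any other cluster, $m^3$ is at most $32M^2/\varepsilon^2$ times its cost. Summing over clusters proves (i).

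(ii) Let $l'=\lceil l/2\rceil$. Round each $z_j$ towards $x$ to the grid $x+\sigma\tan\{i\pi/(2l')\}$, $|i|<l'$, which has at most $l$ points. The angle changes by at most $\pi/l$. By the mean value theorem, $z_j$ moves by at most $(\pi/l)\{\sigma+(z_j-x)^2/\sigma\}$.
\end{proof}

\begin{lemma}\label{l:moments}
Assume (C1).
\begin{enumerate}
\item[(i)] If $r\|\theta\|_\infty^2=o(p)$, or if the non-zero entries of $\theta$ are equal, then $D_k\le Cp/k^2$.
\item[(ii)] Every family of at most $k$ disjoint clusters with cost at most $Cp/k^2$ satisfies
$$
\sum_im_i^3\le Cp^3/k^2,\qquad\|u^0\|_5\le C\sqrt p\,k^{-3/10},\qquad\|u^0\|_4^2\le Cp/\sqrt k .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give $\lfloor k/2\rfloor$ clusters to the relevant features and as many to the others, and apply Lemma~\ref{l:size}(ii) with \eqref{eq:mom}. For the irrelevant features take $x=0$ and $\sigma=1$. For the relevant features in the first case take $x=0$ and $\sigma=1+\|\theta\|_\infty$, so that
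\begin{equation}\label{eq:relcost}
\sum_{\theta_j\neq0}(\sigma+z_j^2/\sigma)^2\le C\sum_{\theta_j\ne0}(\sigma^2+\xi_j^4)=o_P(p).
\end{equation}
In the second case take $\sigma=1$, and let $x$ be the common value of the non-zero $\theta_j$.

(ii) The first bound follows from Lemma~\ref{l:size}(i), since $K=O_P(p)$ and $k=o(p)$. Let $\bar\xi_i$ be the mean of $\xi$ over cluster $i$. By the inequalities of H\"older and Jensen,
$$
\|u^0\|_5^5=\sum_im_i^{9/4}\big(m_i\bar\xi_i^{\,20}\big)^{1/4}\le\Big(\sum_im_i^3\Big)^{3/4}\Big(\sum_j\xi_j^{20}\Big)^{1/4}\le Cp^{5/2}k^{-3/2}.
$$
Finally, $\|u^0\|_4\le k^{1/20}\|u^0\|_5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:floor}]
Lemma~\ref{l:moments} gives $D\le Cp/k^2$ and the required bound on $\|u^0\|_5$. By \eqref{eq:mom} and (C3), $\|u\|_2^2=\|z\|_2^2-D\ge cp$ and $\|u^1\|_4^2\le\|\theta\|_2^2=o(p/\sqrt k)$. Lemma~\ref{l:det}(ii) now gives the bound on the number of clusters, and also $\rho^2\ge cp$. Since $\rho=z^TAv$ and $\|Av\|_2^2\le\kappa$,
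\begin{equation}\label{eq:feat}
\rho^2\le\kappa\sum_{j\in T(v)}z_j^2\le2\kappa\|\theta\|_2^2+2\kappa\sum_{j\in T(v)}\xi_j^2 .
\end{equation}
By \eqref{eq:mom}, the last sum is at most $C\sqrt{p|T(v)|}$. Hence $|T(v)|\ge cp$.
\end{proof}

The next lemma makes \eqref{eq:heur} precise. Let $i(j)$ be the cluster of feature $j$, let $y_i=u_i\sqrt{k/p}$, and put $Y(x)=3^{1/4}xe^{-x^2/6}$.

\begin{lemma}\label{l:law}
Let $\varSigma=I$ and $r\|\theta\|_\infty^2=o(p)$, and let the partition be $(1+o(1))$-optimal. Then, in probability, the empirical law of $(z_j,y_{i(j)})$ over features converges to the law of $(Z,Y(Z))$. The empirical law of $y_i$ over clusters converges, together with its second moment, to the law of $Y(\sqrt3Z)$.
\end{lemma}

\begin{proof}
1. \emph{Upper bound on the cost.} Fix a small $\varepsilon>0$. For the irrelevant features, use an optimal set of $\lfloor(1-2\varepsilon)k\rfloor$ centers from (F1), together with the grid of Lemma~\ref{l:size}(ii) for $l=\lfloor\varepsilon k\rfloor$, $x=0$ and $\sigma=1$. The squared distances to these centers, multiplied by $k^2$, are independent. They have mean at most $\zeta^3/\{12(1-2\varepsilon)^2\}+o(1)$ and are bounded by $C_\varepsilon(1+z_j^2)^2$, so Chebyshev's inequality applies to their average. By \eqref{eq:relcost}, a further $\lfloor\varepsilon k\rfloor$ clusters cover the relevant features at cost $o_P(p/k^2)$. Letting $\varepsilon\to0$, we obtain
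\begin{equation}\label{eq:upper}
k^2D/p\le\zeta^3/12+o_P(1).
\end{equation}

2. \emph{Lower bound on the cost.} Put $M_i=km_i/p$ and fix $B>1$. Uniformly over $|x|\le B$ and $0\le t\le B/\phi(B)$,
$$
|\{j:|z_j-x|\le t/k\}|\le\{2t\phi(x)+o_P(1)\}\,p/k .
$$
Indeed, the expected count has this form because $r=o(p)$. Bernstein's inequality and a union bound over intervals with endpoints in a grid of mesh $1/p$ give the uniform statement, because $k\log p=o(p)$.

Let cluster $i$ have $|x_i|<B$ and $M_i>1/B$. Integrating the tail of its distances to the center gives, uniformly in $i$,
\begin{equation}\label{eq:lower}
\frac{k^2}{m_i}\sum_{j\in C_i}(z_j-x_i)^2\ge\int_0^\infty2t\Big(1-\frac{2t\phi(x_i)}{M_i\wedge B}\Big)_+dt-o_P(1)=\frac{(M_i\wedge B)^2}{12\phi(x_i)^2}-o_P(1).
\end{equation}

3. \emph{Identification of the limit.} Let $(Z,M)$ have the law of a subsequential limit, on $\R\times[0,\infty]$, of the empirical law of $(x_{i(j)},M_{i(j)})$ over features. Since $D/p\to0$ and $r=o(p)$, $Z$ is standard normal. Since $p^{-1}\sum_j1/M_{i(j)}=1$, we have $\E(1/M)\le1$. Combine \eqref{eq:upper} with \eqref{eq:lower}, use lower semicontinuity, and let $B\to\infty$. This gives $\E\{M^2/\phi(Z)^2\}\le\zeta^3$. By H\"older's inequality,
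$$
\zeta=\E\,\phi(Z)^{-2/3}\le\big[\E\{M^2/\phi(Z)^2\}\big]^{1/3}\big[\E(1/M)\big]^{2/3}\le\zeta .
$$
Equality forces $M\propto\phi(Z)^{2/3}$ and $\E(1/M)=1$, that is, $M=\sqrt3e^{-Z^2/3}$. As $y_i=\sqrt{M_i}\,x_i$ and $D/p\to0$, the first claim follows.

The law over clusters is the law over features weighted by $1/M_i$. Since $\E(1/M)=1$, no mass is lost in the limit. Weighting the standard normal law by $1/M$ gives $N(0,3)$, which proves weak convergence. Lastly, $k^{-1}\sum_iy_i^2=(\|z\|_2^2-D)/p\to1=\E\,Y(\sqrt3Z)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
Take $U=Y(\sqrt3Z)$, so that $|U|$ has the law of $3^{1/4}H$ and is a multiple of $|Z|e^{-Z^2/2}$. The density of the latter at $t$ is
$$
\sqrt{\frac2\pi}\,\Big(\frac1{1-z_-^2}+\frac1{z_+^2-1}\Big),
$$
where $z_-<1<z_+$ are the positive solutions of $ze^{-z^2/2}=t$. This density increases with $t$, and hence so does the hazard rate. The other hypotheses of Lemma~\ref{l:limit} follow from (C2), Lemma~\ref{l:law} and the proof of Proposition~\ref{p:floor}. Thus \eqref{eq:root} has a unique root $t=3^{-1/4}t_*$, and the smallest proportion of clusters tends to $P(a<\sqrt3|Z|<b)$.

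Since $\sum_im_i^3\le Cp^3/k^2$, H\"older's inequality shows that any $o(k)$ clusters contain $o(p)$ features. By Lemma~\ref{l:law}, the set $\{j:|y_{i(j)}|>t_*\}$ differs from $J$ in $o_P(p)$ elements. Lemma~\ref{l:limit}(ii) therefore gives the statements about features.

Without clustering and with $\theta=0$, we have $u=\xi$ and $\|u\|_5\le Cp^{1/5}$. Lemma~\ref{l:limit} applies with $k=p$ and $U=Z$, because the half-normal law has an increasing hazard rate. In this case $\psi(t)=2(1+2t^2)\{1-\Phi(t)\}-4t\phi(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:any}]
Here $\|u\|_2^2\ge\eta\|z\|_2^2\ge cp$. Since $\|v\|_1\ge\kappa^{-1/2}$, Lemma~\ref{l:det}(i) gives $\rho^2\ge cp/\sqrt k$. The sum of those $\xi_j^2$ that exceed $4\kappa\log k$ has expectation at most $Cp/k$. Hence \eqref{eq:feat} and (C3) give $\rho^2\le C|T(v)|\log k+o_P(p/\sqrt k)$, which proves the lower bound.

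For the converse, let $C_1$ consist of the $\lceil Bp/(\sqrt k\log k)\rceil$ largest $z_j$, where $B$ is a constant. They all exceed $\sqrt{(\log k)/2}$, since a standard normal variable does so with probability $k^{-1/4+o(1)}$. Thus $u_1^2\ge Bp/(2\sqrt k)$. Split the remaining features optimally into $k-1$ clusters. By Lemma~\ref{l:size}(ii) their cost is at most $Cp/k^2$, and by \eqref{eq:mom} the cost of $C_1$ is $o_P(p)$.

Put $\tilde u_i=u_i/s_i$ and $w_i=s_iv_i$, and let a prime denote deletion of the first coordinate. By Lemma~\ref{l:moments}(ii) and $\max_i|s_i-1|=o_P(1)$, we have $\|\tilde u'\|_4\le|\tilde u_1|/4$ if $B$ is large. For $\|w\|_2=1$, \eqref{eq:holder} gives
$$
(\tilde u^Tw)^2\le\tilde u_1^2\Big(|w_1|+\tfrac14\sqrt{\|w'\|_1\|w'\|_2}\Big)^2\le\tilde u_1^2\Big(|w_1|+\tfrac9{16}\|w'\|_1\Big)\le\tilde u_1^2\|w\|_1 .
$$
So the maximum in \eqref{eq:l0} is attained by selecting $C_1$ alone.
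\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:class}]
Let $\vartheta$ be the common non-zero value of the $\theta_j$, so that $\|\theta\|_2^2=r\vartheta^2=n\Delta^2/4$. Lemma~\ref{l:moments} applies in all three parts. If cluster $i$ contains $r_i$ relevant features, then $(u_i^1)^2=\vartheta^2r_i^2/m_i\le\vartheta^2r_i$. Hence
\begin{equation}\label{eq:u1}
\|u^1\|_4^4\le\vartheta^4\sum_ir_i^2\le\vartheta^4\Big(r\sum_ir_i^3\Big)^{1/2}.
\end{equation}

1. \emph{A sufficient condition for failure.} We show that the conclusions of (a) hold for a $(1+o(1))$-optimal partition whenever
\begin{equation}\label{eq:fail}
n=o(p),\qquad\|u^1\|_4^2=o_P(p/\sqrt k).
\end{equation}
Under \eqref{eq:fail}, Lemmas~\ref{l:det}, \ref{l:limit} and~\ref{l:law} apply as before, and \eqref{eq:feat} gives $|T(v)|\ge cp$. Next,
$$
\sum_i|u_i^1||u_i^0|\le\sum_j|\theta_j||\bar\xi_{i(j)}|\le\|\theta\|_{4/3}\|\xi\|_4\le C\|\theta\|_2(rp)^{1/4}.
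$$
Since $\|u^1\|_2\le\|\theta\|_2$, Lemma~\ref{l:limit}(i) yields, uniformly over admissible $v$,
$$
\frac{|\theta^TAv|}{\|\theta\|_2}=\frac{|(u^1)^Tv|}{\|\theta\|_2}\le\frac{C}{\sqrt p}\big\{(rp)^{1/4}+\|\theta\|_2+\|e\|_2\big\}=o_P(1).
$$
Also $\|Av\|_2\to1$. So the total variation distance between the laws of $(Av)^Tx$ in the two groups tends to zero, and $R(v)\to1/2$.

2. \emph{Proof of (c).} Restricting the clusters to the relevant features does not increase the cost. Lemma~\ref{l:size}(i) with $M=r$ thus gives $\sum_ir_i^3=O_P(r^2p/k^2+r)$. Also $\sum_ir_i^3\le r^3$, so $\sum_ir_i^3=O_P(r^3/h_{1/2}^2)$. By \eqref{eq:u1}, $\|u^1\|_4^2=O_P(n/\sqrt{h_{1/2}})$. Since $n_{1/2}\le p$, \eqref{eq:fail} holds when $n=o(n_{1/2})$.

3. \emph{Allocation of clusters by exact $k$-means.} Suppose that
\begin{equation}\label{eq:sep}
\vartheta^2/\log p\to\infty,\qquad nk^2/p\to\infty .
\end{equation}
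Then $\|\xi\|_\infty=o_P(\vartheta)$. There must be a center within $\vartheta/10$ of $0$ and another within $\vartheta/10$ of $\vartheta$. Otherwise $D\ge cr\vartheta^2$, which contradicts $D\le Cp/k^2$. An optimal partition assigns every point to a nearest center, so every point lies within $\vartheta/5$ of its center. Consequently no cluster mixes relevant and irrelevant features.

Let $h$ be the number of clusters of relevant features. We claim that $h/h_{1/3}$ and $h_{1/3}/h$ are $O_P(1)$. Consider either of the two sets of features, of size $M=r$ or $M=p-r$. On an event of probability arbitrarily close to one, $K\le CM$ and $\sum_j(1+\xi_j^2)^2\le CM$ for both sets. For the rest of this step we work on that event, and the constants may depend on its probability.

Lemma~\ref{l:size}(ii) gives $D_l\le CM/l^2$ for all $l$. Lemma~\ref{l:size}(i) and $\sum_im_i^3\ge M^3/l^2$ give $D_l\ge cM/l^2$ for $l\le cM$. Put $d_l=D_l-D_{l+1}$. By (F2), for a large fixed integer $B$,
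$$
d_l\le\frac{2D_{\lceil l/2\rceil}}{l}\le\frac{CM}{l^3}\quad(l\ge1),\qquad
d_l\ge\frac{D_l-D_{Bl}}{Bl}\ge\frac{cM}{l^3}\quad(l\le cM).
$$
Use the superscripts $1$ and $0$ for the relevant and irrelevant sets. Moving one cluster from one set to the other cannot lower the total cost. If $h\ge2$, this gives
$$
Cr/h^3\ge d^1_{h-1}\ge d^0_{k-h}\ge cp/k^3 .
$$
Together with $h\le r$, this shows that $h\le Ch_{1/3}=o(k)$. A move in the other direction gives $d^1_h\le d^0_{k-h-1}\le Cp/k^3$. So either $h>cr$ or $h\ge ck(r/p)^{1/3}$. Since $h\ge1$, in both cases $h\ge ch_{1/3}$, and the claim is proved.

Lemma~\ref{l:size}(i) now gives $\sum_ir_i^3\le Cr^2D_h^1+Cr\le Cr^3/h^2$. By \eqref{eq:u1},
\begin{equation}\label{eq:third}
\|u^1\|_4^2=O_P\big(n/\sqrt{h_{1/3}}\big).
\end{equation}

4. \emph{Proof of (a).} From the definitions,
\begin{equation}\label{eq:order}
p\ge n_{1/3}\ge n_{1/2}\ge\max(p/\sqrt k,\sqrt{pr}).
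\end{equation}
We may treat subsequences separately. If $h_{1/3}=1$, then $n_{1/3}=n_{1/2}$ and (c) applies. Part (c) also applies if $n\le n_{1/2}/\log p$. In the remaining case, \eqref{eq:model} and \eqref{eq:order} give
$$
k>p^{\epsilon/3},\qquad\vartheta^2\ge cp^{\epsilon/2}/\log p,\qquad n\ge p/(\sqrt k\log p).
$$
Then \eqref{eq:sep} holds, and \eqref{eq:third} implies \eqref{eq:fail}.

5. \emph{Proof of (b).} By \eqref{eq:order}, \eqref{eq:sep} holds. Let $\lambda$ be the geometric mean of $p/\sqrt k$ and $n/\sqrt{h_{1/3}}$. Since $n/n_{1/3}\to\infty$,
\begin{equation}\label{eq:lam}
\|u^0\|_4^2=o_P(\lambda),\qquad\lambda\sqrt h=o_P(n).
\end{equation}
No cluster is mixed, so $Au^1=\theta$. The unit vector $v_*=u^1/\|\theta\|_2$ has $\|v_*\|_1\le\sqrt h$. By \eqref{eq:holder}, \eqref{eq:lam} and (C2), the solution $v$ satisfies
$$
\rho^2\ge f_\lambda(v)\ge f_\lambda(v_*/\|v_*\|_W)\ge\{1-o_P(1)\}\|\theta\|_2^2 .
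$$
Choose its sign so that $\rho>0$. Since $\lambda\|v\|_s\le\rho^2$, \eqref{eq:holder} and \eqref{eq:lam} give $(u^0)^Tv=o_P(\rho)$. Hence
$$
\theta^TAv=\{1+o_P(1)\}\rho\ge\{1-o_P(1)\}\|\theta\|_2 .
$$
As $\|Av\|_2\to1$, it follows that $\delta^TAv\to\Delta$ in probability. Finally, $\bar X-(\mu_1+\mu_2)/2$ is $N(0,I/n)$ and independent of $Av$, so its inner product with $Av$ is $O_P(n^{-1/2})$. Therefore $R(v)\to\Phi(-\Delta/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:worse}]
If $n/\sqrt{pr}\to\infty$, then $\log p=o(n)$, so the diagonal estimate satisfies (C2) with or without clustering. Without clustering, $h=r$ and $\|u^0\|_4^2\le C\sqrt p$. The geometric mean $\lambda$ of $\sqrt p$ and $n/\sqrt r$ then satisfies \eqref{eq:lam}, and the argument that follows \eqref{eq:lam} applies unchanged. Next,
$$
n_{1/3}/\sqrt{pr}\ge\min\{(p/k)^{1/2},(p/r)^{1/3}\}\to\infty .
$$
The last statement follows from Proposition~\ref{p:class}(a).
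\end{proof}

\end{document}
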